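\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cP}{{\cal P}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cU}{{\cal U}}
\newcommand{\Ltwo}{{\cal L}_2}
\newcommand{\glpv}{\gamma_{\rm LPV}}

\begin{document}

\title{\Large\bf The Exact Performance of Hybrid LPV Control\\ and the Necessity of Hysteresis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid linear parameter-varying (LPV) controllers, which switch by hysteresis and reset their state, are designed from sufficient conditions. An improvement over a conventional design may therefore be only an improvement of a bound. This paper determines what the architecture itself can achieve, for continuous-time plants with bounded parameter rates and linear controllers of arbitrary finite order. For regular plants, in which all states and measurements are independently disturbed and all states and controls are penalized, we prove an exact duality formula for the optimal worst-case $\Ltwo$ gain under any hysteresis logic. Other plants are covered by a vanishing regularization. Resets and rate measurements do not change the optimal value. For a regular, mode-independent, Lipschitz plant whose rate set has zero in its interior, hysteresis of small width $\delta$ improves a finite conventional optimum by only $O(\delta)$ for one parameter and $O(\sqrt\delta)$ for several, however many regions are used. Wide hysteresis, in contrast, can be indispensable. For every $M\ge2$ we construct a sixth-order plant with one parameter for which the hybrid synthesis inequalities are feasible on $M$ intervals, although no conventional or hybrid LPV controller of any order stabilizes it with fewer than $M$ regions.
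\end{abstract}

{\bf Keywords:} Hybrid control, switched LPV systems, hysteresis, performance limits, convex duality.

\section{Introduction}
\label{sec:intro}

Synthesis with a parameter-dependent Lyapunov function \cite{WuYPB96} is the standard approach to linear parameter-varying (LPV) plants with bounded parameter rates. When the operating range is large, better bounds are often obtained by covering it with overlapping regions and switching among local controllers by hysteresis \cite{LuW04}. The conditions that join neighboring designs are in general nonconvex, and controller state resets were introduced to overcome this \cite{LuWK06,YuaW15}. Wu \cite{Wu26} recently used resets to obtain linear matrix inequalities (LMIs) for output feedback under hysteresis. For a magnetic bearing, he reported better bounds in the high-speed regions as the partition is refined. A parallel line of work replaces the switches by smooth transitions \cite{AtoSMM22}.

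All of these conditions are only sufficient. Comparing the bounds they produce does not show whether the hybrid controller is better or merely easier to certify. Three basic questions are thus left open. What is the best gain that a given hysteresis logic permits? Does a finer partition improve it? Could one smooth LPV controller, perhaps of high order, always do as well?

Exact results are available in neighboring settings. For arbitrary switching or arbitrarily fast parameters, Blanchini and coauthors characterized stabilizability by scheduled linear compensators of unrestricted order \cite{BlaCMV10,BlaMM09}. For discrete-time switched systems, Lee and Dullerud \cite{LeeD06} gave an exact LMI hierarchy for disturbance attenuation by controllers that remember finitely many past modes. The usefulness of such memory in feedback and observer gains is known \cite{LeeK09}, and convex synthesis through the Youla parametrization is developed in \cite{NagVD16}. On the other hand, memory is unnecessary for stabilization by nonlinear state feedback \cite{AlvDG26}. Under rate bounds, individual parameter trajectories give lower bounds on the gain of a fixed LPV system \cite{PenS16}. To our knowledge, none of the three questions has been answered for rate-bounded output feedback.

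This paper answers them, starting from one observation. The response at time $t$ of a conventional LPV controller to a measurement at time $\tau$ depends on the parameter only between $\tau$ and $t$, however many states the controller has. A hybrid controller also knows its mode at time $\tau$, and under hysteresis that mode carries information about earlier parameter values. We prove that this information is all that distinguishes the two architectures.

\begin{enumerate}
\item Theorem~\ref{thm:exact} gives an exact formula for the optimal $\Ltwo$ gain of a regular plant under any hysteresis logic. When the optimum is finite, convex problems on a horizon $T$ determine it to within $O(1/T)$. Their solutions yield finite-order controllers that need neither resets nor parameter rates.

\item Theorem~\ref{thm:narrow} shows that the advantage of hysteresis vanishes with its width, uniformly in the number of regions. It assumes a regular, mode-independent, Lipschitz plant and a rate set with zero in its interior.

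\item Theorem~\ref{thm:hier} shows that the advantage of wide hysteresis can be infinite. The LMIs of \cite{Wu26} stabilize plants that no conventional LPV controller of any order can stabilize. The number of regions needed for stabilization can be any integer $M\ge2$, already with six states and one parameter.
\end{enumerate}

Several tools are borrowed. The duality is of the Hahn--Banach type behind Arveson's distance formula \cite{Arv75}. The controller structure in Lemma~\ref{lem:real} and the idea of tolerating small errors in its defining equations come from system level synthesis \cite{AndDLM19,WanMD19}. The use of algebras of bilinear systems for approximation goes back to Fliess and Sussmann; see \cite{Sus76}. Averaging over sliding windows is a standard localization device.

We write $(x,u)$ for a stacked column vector, $|\cdot|$ for the Euclidean norm and its induced matrix norm, and ${\it He}\{X\}=X+X^T$. The $\Ltwo$ norm of a signal and the induced norm of an operator are both written $\|\cdot\|$. For operators $F(\omega)$ indexed by paths, $\|F\|_\infty=\sup_\omega\|F(\omega)\|$. Signals vanish at negative times, and $(J_hf)(t)=\int_{t-h}^tf$. In proofs, $O(\beta)$ is a quantity whose norm is at most a constant times $\beta$, where the constant depends only on the data named in the statement.

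Section~\ref{sec:theory} formulates the problem and proves the first two theorems. Section~\ref{sec:case} constructs the plants that require hysteresis, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Performance Limits of Hybrid LPV Control}
\label{sec:theory}

\subsection{Problem Formulation}

Let $\cP,\cV\subset{\bf R}^s$ be compact and convex, with $0\in\cV$. A parameter trajectory is a Lipschitz function with $\rho(t)\in\cP$ and, almost everywhere, $\dot\rho(t)\in\cV$. A \emph{hysteresis logic} $\cH$ consists of finitely many closed regions $\cP_i$ with union $\cP$, and closed, possibly empty, switching sets $\cS_{ij}\subset\cP_i\cap\cP_j$ for $i\ne j$. We require:
\begin{description}
\item[(H1)] The boundary of $\cP_i$ relative to $\cP$ is contained in $\bigcup_j\cS_{ij}$.
\item[(H2)] $\cS_{ij}\cap\cS_{jl}=\emptyset$ for all $i,j,l$.
\end{description}

A \emph{path} $\omega=(\rho,\sigma)$ is a parameter trajectory together with a piecewise constant, right-continuous mode $\sigma$, such that $\rho(t)\in\cP_{\sigma(t)}$ and $\sigma$ jumps from $i$ to $j$ only when $\rho\in\cS_{ij}$. A trajectory that touches a switching set without leaving its region may thus either switch or not. This is the usual convention for well-posed hybrid systems, and the Lyapunov conditions of \cite{LuW04,Wu26} cover all such paths.

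The \emph{first-contact rule} leaves mode $i$ as soon as $\rho$ lies in some $\cS_{ij}$, choosing the least such $j$. By (H1) and (H2), it completes every trajectory and compatible initial mode to a path. This path is a Borel function of the trajectory, because hitting times of closed sets are Borel.

By (H2), the time between switches has a positive lower bound. Give the set $\Omega_T$ of paths on $[0,T)$ the topology of uniform convergence of $\rho$ and convergence in measure of $\sigma$. It is compact and metrizable: apply the Arzel\`a--Ascoli theorem to $\rho$, and pass to a subsequence with a fixed list of modes and convergent switching times. Since $0\in\cV$, every path can be prolonged in both directions by holding it constant.

The plant is
\begin{equation}
\label{eq:plant}
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w,
\end{equation}
with matrices that are continuous functions of $\omega(t)=(\rho(t),\sigma(t))$. Put
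\[
Z=\begin{bmatrix}C_1&D_{12}\end{bmatrix},\qquad
W=\begin{bmatrix}B_1\\ D_{21}\end{bmatrix}.
\]
The plant is \emph{regular} if $Z^TZ\ge\mu I$ and $WW^T\ge\mu I$ everywhere, for some $\mu>0$.

The controllers are those of \cite{Wu26}, with continuous coefficients and any finite order:
\begin{equation}
\label{eq:ctrl}
\begin{aligned}
\dot x_k&=A_{k,\sigma}(\rho,\dot\rho)x_k+B_{k,\sigma}(\rho)y,\qquad
u=C_{k,\sigma}(\rho)x_k+D_{k,\sigma}(\rho)y,\\
x_k^+&=\Delta_{ij}(\rho)x_k\quad\mbox{at a switch from $i$ to $j$}.
\end{aligned}
\end{equation}
A system of this form is \emph{plain} if it has no resets, no dependence on $\dot\rho$ and no feedthrough. \emph{Stable} means exponentially stable, uniformly over all paths. The \emph{gain} of a controller is the supremum over paths of the $\Ltwo[0,\infty)$ norm of $w\mapsto z$, from zero initial state. Define
\[
\gamma_{\cH}=\inf\{\mbox{gain of $K$}:\ \mbox{$K$ is a stabilizing controller (\ref{eq:ctrl})}\},
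\]
with $\inf\emptyset=\infty$. The trivial logic has the single region $\cP$. Its controllers are the conventional LPV controllers, and its optimum is denoted by $\glpv$.

We use the following form of Datko's criterion \cite{Dat72}. A closed loop is stable if its free motions satisfy $\|x_{cl}\|\le c|x_{cl}(0)|$ with one constant for all paths. Indeed, transition matrices over times at most one are uniformly bounded, and the set of paths is shift invariant. It follows that $|x_{cl}(t)|\le c'|x_{cl}(\tau)|$ for all $\tau\le t$. Integrating over $\tau$ gives $\sqrt t\,|x_{cl}(t)|\le cc'|x_{cl}(0)|$, so all motions are halved in a fixed time.

\subsection{The Optimal Gain}

A \emph{local operator} is a family of integral operators
\[
(Qy)(t)=\int_0^tQ(t,\tau,\omega)\,y(\tau)\,d\tau
\]
whose kernel is Borel, is bounded on each finite horizon, and depends on $\omega$ only through $\omega|_{[\tau,t)}$. Kernels that agree almost everywhere for each path are identified. Local operators are closed under sums, composition and multiplication by plant matrices. If $Q$ is local, the Volterra series shows that $(I-Q)^{-1}-I$ is local.

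A \emph{local controller} is a law $u=(D+K)y$, where $K$ is local and $D$ is a continuous function of $\omega(t)$. Every controller (\ref{eq:ctrl}) is local, because its transition matrix from $\tau$ to $t$, resets included, is determined by the path between these times.

Let $G$ be the local operator $d\mapsto x$ defined by $\dot x=Ax+d$, $x(0)=0$. Set
\[
P_{11}=C_1GB_1,\quad P_{12}=C_1GB_2+D_{12},\quad P_{21}=C_2GB_1+D_{21},\quad P_{22}=C_2GB_2 .
\]
With all operators acting on $\Ltwo[0,T]$, consider the convex problem
\begin{equation}
\label{eq:primal}
\gamma_T=\inf_{Q\ {\rm local}}\|P_{11}+P_{12}QP_{21}\|_\infty .
\end{equation}
Its value is finite and nondecreasing in $T$.

A \emph{witness} on $[0,T]$ is a random triple $(\omega,w,v)$, with $\omega\in\Omega_T$ and $\|w\|,\|v\|\le1$, whose open-loop measurement $y=P_{21}w$ and adjoint signal $q=P_{12}^*v$ satisfy
\begin{equation}
\label{eq:witness}
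{\bf E}\big[\,q(t)\,y(\tau)^T\ \big|\ \omega|_{[\tau,t)}\big]=0\qquad\mbox{for almost all }\tau<t .
\end{equation}
We understand (\ref{eq:witness}) in integrated form: ${\bf E}\langle q,Qy\rangle=0$ for every local $Q$. In words, given what the controller can know about the path, its measurement is uncorrelated with the direction in which it should act.

\begin{thm}
\label{thm:exact}
Let the plant (\ref{eq:plant}) be regular and let $\cH$ be any hysteresis logic. Then
\begin{equation}
\label{eq:formula}
\gamma_T=\max_{\rm witnesses}{\bf E}\langle v,P_{11}w\rangle,
\qquad
\gamma_{\cH}=\lim_{T\to\infty}\gamma_T .
\end{equation}
In particular, a stabilizing controller exists if and only if the limit is finite. In that case plain stabilizing controllers approach $\gamma_{\cH}$. No local controller has gain below $\gamma_{\cH}$. Moreover, there is a constant $c$, depending only on $\mu$ and a bound on the plant matrices, such that
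\begin{equation}
\label{eq:rate}
\gamma_T\le\gamma_{\cH}\le\gamma_T+\frac{c(1+\gamma_T)^3}{T}
\qquad\mbox{whenever }T\ge c(1+\gamma_T)^2 .
\end{equation}
\end{thm}

The proof needs a way to turn an approximate closed-loop map into a controller. Write the plant as
\begin{equation}
\label{eq:de}
\dot x=Ax+B_2u+d,\qquad y=C_2x+e,
\end{equation}
so that $(d,e)=Ww$ and $z=Z(x,u)$. Call a local operator $\Phi$ an \emph{$\eta$-response} if the following hold on every path and every finite horizon.
\begin{description}
\item[(R1)] If $(\xi,u)=\Phi(d,e)$, then $\xi$ is absolutely continuous, $\xi(0)=0$, and
\[
\|\dot\xi-A\xi-B_2u-d\|\le\eta\|(d,e)\| .
\]
\item[(R2)] If $x$ is absolutely continuous with $\dot x\in\Ltwo$ and $x(0)=0$, then
\[
\|\Phi(\dot x-Ax,-C_2x)-(x,0)\|\le\eta\|x\| .
\]
\end{description}
The closed-loop map $(d,e)\mapsto(x,u)$ of a plain controller is a $0$-response.

\begin{lem}
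\label{lem:real}
There is a constant $c_0$, depending only on a bound on $A,B_2,C_2$, with the following property. Let $\Phi$ be an $\eta$-response with $\|\Phi\|_\infty\le m$, where $m\ge1$ and $c_0m\eta\le1$. Let $\hat\Phi$ be local with $\|\hat\Phi-\Phi\|_\infty\le\eta$. Then the local controller
\begin{equation}
\label{eq:sls}
(\xi,u)=\hat\Phi(r,y),\qquad r=-(A+I)\xi-B_2u
\end{equation}
applied to (\ref{eq:de}) gives
\[
\|(x,u)-\Phi(d,e)\|\le c_0m^2\eta\,\|(d,e)\| .
\]
If $\hat\Phi$ is a stable plain system, then (\ref{eq:sls}) is plain and stabilizing.
\end{lem}

\begin{proof}
The loop equations are of Volterra type, so they have a unique solution on every finite horizon, and (\ref{eq:sls}) defines a local controller. All norms below are taken on one such horizon. For later use, add a signal $g$ to the first equation of (\ref{eq:sls}). Put
\[
(\xi_0,u_0)=\Phi(r,y),\qquad \beta=\eta\|(r,y)\|+\|g\| .
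\]
Then $\|(\xi,u)-(\xi_0,u_0)\|\le\beta$. By (R1) and the definition of $r$,
\[
\dot\xi_0=A\xi_0+B_2u_0+r+O(\beta)=-\xi_0+O(\beta).
\]
Hence $\xi_0$ and $\xi$ are $O(\beta)$. The plant equations give
\[
(r,y)=(d,e)-(\dot x-Ax,-C_2x)-((A+I)\xi,0).
\]
Applying $\Phi$ and using (R2), we obtain
\[
(x,u)-\Phi(d,e)=O(\eta\|x\|+m\beta).
\]
Also $\|(r,y)\|=O(\beta+\|(x,u)\|+\|e\|)$. For small $\eta$ this implies $\beta=O(\eta\|(x,u)\|+\eta\|e\|+\|g\|)$, and therefore
\begin{equation}
\label{eq:sg}
(x,u)-\Phi(d,e)=O\big(m\eta\|(x,u)\|+m\eta\|e\|+m\|g\|\big).
\end{equation}
If $m\eta$ is small enough, (\ref{eq:sg}) yields $\|(x,u)\|=O(m\|(d,e,g)\|)$. Substituting this into (\ref{eq:sg}) with $g=0$ proves the estimate.

Now let $\hat\Phi$ be a stable plain system with state $x_k$. Since $\xi$, $u$ and $r$ are linear functions of $x_k$, the controller is plain. Consider a free motion of the closed loop. The function $x(t)-\exp(-t)x(0)$ starts at zero and solves the equations above with
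\[
d=\exp(-t)(A+I)x(0),\qquad e=\exp(-t)C_2x(0),
\]
and with $g$ equal to the free response of $\hat\Phi$. Thus $x,u,r,y$ have $\Ltwo$ norms at most a constant times $|x_{cl}(0)|$, uniformly over paths. The same holds for $x_k$, because $\hat\Phi$ is stable. Datko's criterion gives stability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Step 1: a class of kernels.}
A plain system $(A_e,B_e,C_e)$, stable or not, has the kernel
\[
E(t,\tau,\omega)=C_e(\omega(t))\,\Psi_e(t,\tau)\,B_e(\omega(\tau)),
\]
where $\Psi_e$ is its transition matrix. Let $\cE$ consist of the finite sums $\sum_jp_j(\tau)E_j(t,\tau,\omega)$, with scalar polynomials $p_j$ and plain kernels $E_j$.

The pointwise product of two scalar plain kernels is a plain kernel: take the Kronecker sum of the state matrices and the Kronecker products of the input and output matrices. Chains of integrators realize the constants and the kernels
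\begin{equation}
\label{eq:moments}
\int_\tau^t(t'-\tau)^l f(\omega(t'))\,dt',\qquad l=0,1,2,\ldots,
\end{equation}
where $f$ is a coordinate of $\rho$ or the indicator of a mode. Summing over the modes with $l=0$ gives $t-\tau$. Hence the scalar members of $\cE$ include the algebra ${\cal A}$ generated by $1,t,\tau$ and the functions (\ref{eq:moments}).

These countably many generators determine $(t,\tau,\omega|_{[\tau,t)})$, since moments determine a bounded function on an interval almost everywhere. Blackwell's theorem \cite[(14.16)]{Kec95} states that a Borel function on a standard Borel space that is constant on the joint level sets of countably many Borel functions is measurable for the $\sigma$-algebra they generate. So every scalar local kernel is measurable for the $\sigma$-algebra generated by ${\cal A}$.

The class $\cE$ is also closed under multiplication by plant matrices and under composition. For composition, expand $p(t')$ in powers of $t'-\tau$ in the integral $\int_\tau^tp(t')E_1(t,t')E_2(t',\tau)\,dt'$, absorb these powers into $E_2$, and use the fact that a cascade of plain systems is plain.

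\emph{Step 2: duality.}
Let $\gamma_T'$ be the infimum in (\ref{eq:primal}) over $Q\in\cE$. Let ${\cal K}$ be the product of $\Omega_T$ with the unit balls of $w$ and $v$ in their weak topologies. This space is compact and metrizable. For $F\in\cE$, dominated convergence shows that $\omega\mapsto F(\omega)$ is continuous in the Hilbert--Schmidt norm. Therefore $\langle v,F(\omega)w\rangle$ is continuous on ${\cal K}$, with supremum norm $\|F\|_\infty$.

It follows that $\gamma_T'$ is the distance in $C({\cal K})$ from $\langle v,P_{11}w\rangle$ to the subspace $\{\langle q,Qy\rangle:Q\in\cE\}$. By the Hahn--Banach and Riesz theorems, some signed measure of total variation at most one annihilates this subspace and integrates $\langle v,P_{11}w\rangle$ to $\gamma_T'$. Make its negative part positive by the substitution $v\mapsto-v$, and place any missing mass at $w=v=0$. We obtain a random triple with
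\[
{\bf E}\langle v,P_{11}w\rangle=\gamma_T',\qquad {\bf E}\langle q,Qy\rangle=0\quad(Q\in\cE).
\]
For each pair of components $q_a,y_b$, the functional
\[
f\longmapsto{\bf E}\iint_{\tau<t}q_a(t)\,f(t,\tau,\omega)\,y_b(\tau)\,d\tau\,dt
\]
is a finite signed measure that annihilates ${\cal A}$. By the functional monotone class theorem and Step 1, it annihilates all local kernels. So the triple is a witness. Conversely, every witness and every local $Q$ satisfy
\[
{\bf E}\langle v,P_{11}w\rangle={\bf E}\langle v,(P_{11}+P_{12}QP_{21})w\rangle\le\|P_{11}+P_{12}QP_{21}\|_\infty .
\]
This proves $\gamma_T'=\gamma_T$ and the first identity in (\ref{eq:formula}).

\emph{Step 3: the lower bound.}
A local controller produces the closed loop $P_{11}+P_{12}QP_{21}$ with
\[
Q=(D+K)\big(I-P_{22}(D+K)\big)^{-1}.
\]
Here $Q-D$ is local, and hence so is $h^{-1}J_hQ$. As $h\downarrow0$, the contractions $h^{-1}J_h$ tend strongly to the identity. By dominated convergence, ${\bf E}\langle q,Qy\rangle=0$ for every witness. The gain of the controller is therefore at least $\gamma_T$ for every $T$. In particular, $\gamma_{\cH}\ge\lim\gamma_T$.

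\emph{Step 4: passage to the infinite horizon.}
Fix $0<\varepsilon\le1$. By Step 2, some $Q\in\cE$ has cost at most $\gamma_T+\varepsilon$ in (\ref{eq:primal}). Define $\Phi_Q(d,e)=(x,u)$ on $[0,T]$ by
\[
u=Q(C_2Gd+e),\qquad x=G(B_2u+d).
\]
Then $\Phi_Q\in\cE$, it satisfies (R1) and (R2) on $[0,T]$ with $\eta=0$, and $Z\Phi_QW=P_{11}+P_{12}QP_{21}$. By regularity,
\[
\|\Phi_Q\|_\infty\le m:=\max\{1,(1+\gamma_T)/\mu\}.
\]

Let $\chi(t)=\sqrt{2/T}\,\sin(\pi t/T)$ on $[0,T]$ and $\chi=0$ elsewhere, so that $\|\chi\|=1$ and $\|\dot\chi\|=\pi/T$. Write $\chi_\theta(t)=\chi(t-\theta)$. Given a path on $[0,\infty)$, hold it constant at negative times. Let $\Phi^\theta$ be $\Phi_Q$ translated to $[\theta,\theta+T)$ and evaluated on that part of the path. Define
\[
\Phi=\int_{\bf R}\chi_\theta\,\Phi^\theta\,\chi_\theta\,d\theta .
\]
For bounded scalar windows $f,g$ supported in $[0,T]$, the Cauchy--Schwarz inequality gives $\int\|f_\theta v\|\|g_\theta w\|\,d\theta\le\|f\|\|g\|\|v\|\|w\|$. Consequently
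\begin{equation}
\label{eq:window}
\Big\|\int f_\theta F^\theta g_\theta\,d\theta\Big\|\le\|f\|\,\|g\|\,\sup_\theta\|F^\theta\| .
\end{equation}
Scalar windows commute with $Z$ and $W$, so $\|\Phi\|_\infty\le m$ and $\|Z\Phi W\|_\infty\le\gamma_T+\varepsilon$.

To check (R1), put $(\xi^\theta,u^\theta)=\Phi^\theta\chi_\theta(d,e)$. Since $\chi$ vanishes at its endpoints and $\int\chi_\theta^2\,d\theta=1$, the output $(\xi,u)=\Phi(d,e)$ satisfies
\[
\dot\xi-A\xi-B_2u-d=\int\dot\chi_\theta\,\xi^\theta\,d\theta .
\]
To check (R2), apply the exact identity (R2) for $\Phi^\theta$ to the function $\chi_\theta x$. This gives
\[
\Phi(\dot x-Ax,-C_2x)-(x,0)=-\int\chi_\theta\,\Phi^\theta(\dot\chi_\theta x,0)\,d\theta .
\]
Both right-hand sides are causal operators of the form (\ref{eq:window}). Hence $\Phi$ is an $\eta$-response with $\eta=\pi m/T$.

\emph{Step 5: a finite-order controller.}
If $\Phi_Q$ has kernel $\sum_jp_j(\tau)E_j$, then $\Phi$ has the local kernel
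\[
\sum_j\psi_j(t-\tau)E_j(t,\tau,\omega),\qquad
\psi_j(\lambda)=\int\chi(\lambda+\theta)\,p_j(\theta)\,\chi(\theta)\,d\theta .
\]
Each $\psi_j$ is continuous and vanishes for $\lambda\ge T$. Choose $\alpha$ so that $\alpha-1$ bounds the state matrices of all the $E_j$. For $\lambda\ge0$, the product $\psi_j(\lambda)\exp(\alpha\lambda)$ is a continuous function of $\exp(-\lambda)\in[0,1]$. Approximate it uniformly, with error $\varepsilon'$, by a polynomial in $\exp(-\lambda)$.

This replaces $\Phi$ by a finite linear combination $\hat\Phi$ of the kernels $\exp(-(\alpha+l)(t-\tau))E_j$, $l\ge0$. Each is realized by subtracting $(\alpha+l)I$ from the state matrix of $E_j$, so $\hat\Phi$ is a stable plain system. The kernel of $\hat\Phi-\Phi$ is bounded by a fixed multiple of $\varepsilon'\exp(-(t-\tau))$. Thus $\|\hat\Phi-\Phi\|_\infty\le\eta$ for small $\varepsilon'$.

If $T\ge\pi c_0m^2$, Lemma~\ref{lem:real} now gives a plain stabilizing controller with gain at most $\gamma_T+\varepsilon+O(m^3/T)$. Letting $\varepsilon\downarrow0$ proves (\ref{eq:rate}). If $\lim\gamma_T$ is finite, letting $T\to\infty$ and using Step 3 proves the remaining assertions. If the limit is infinite, they follow from Step 3 alone.
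\end{proof}

Regularity can be removed by a limit. For any plant (\ref{eq:plant}), append the rows $\varepsilon I$ to $Z$ and the columns $\varepsilon I$ to $W$. The resulting plant is regular and has the same stabilizing controllers. The gain of each of them decreases to its original gain as $\varepsilon\downarrow0$. Hence, writing $\gamma_T^\varepsilon$ for the value (\ref{eq:primal}) of the augmented plant,
\[
\gamma_{\cH}=\lim_{\varepsilon\downarrow0}\ \lim_{T\to\infty}\gamma_T^\varepsilon .
\]
In particular, resets and rate measurements do not lower the optimum for any plant (\ref{eq:plant}) when the controller order is free.

The proof is also a synthesis procedure that is lossless in the limit. One fixes $T$ and finitely many kernels from $\cE$, minimizes the convex cost (\ref{eq:primal}) over their coefficients, and applies Steps 4 and 5. In the other direction, any witness gives a lower bound that holds for controllers of all orders.

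\subsection{Narrow Hysteresis}

From now on the plant matrices depend on $\rho$ only, so that different logics can be compared. A conventional controller may ignore the mode, so $\gamma_{\cH}\le\glpv$. We say that $\cH$ has \emph{width less than $\delta$} if every point of $\cP$ is at distance less than $\delta$ from a point that belongs to only one region.

\begin{thm}
\label{thm:narrow}
Let the plant be regular, independent of the mode and Lipschitz in $\rho$, and let $0$ be an interior point of $\cV$. Put $\kappa(\delta)=\delta$ if $s=1$ and $\kappa(\delta)=\sqrt\delta$ if $s>1$. There is a constant $c$, depending only on the plant, $\cP$ and $\cV$, such that every logic of width less than $\delta$ satisfies
\[
\glpv\le\gamma_{\cH}+c(1+\gamma_{\cH})^3\kappa(\delta)
\qquad\mbox{whenever }c(1+\gamma_{\cH})^2\kappa(\delta)\le1 .
\]
Consequently $\gamma_{\cH}\to\glpv$ in $[0,\infty]$ along any sequence of logics whose widths tend to zero.
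\end{thm}

\begin{proof}
We run the hybrid controller along a nearby path whose mode keeps forgetting its past. By compactness, there is a finite set $\cU$ of points, each in only one region, such that every point of $\cP$ is at distance less than $\delta$ from $\cU$. Let $\cV$ contain the ball of radius $\nu_0>0$ about zero, and translate $\cP$ so that it contains zero. By enlarging $c$, we may assume that $\delta$ is small.

Given a trajectory $\rho$, we construct consecutive arcs of duration $h$. Arc $k$ will depend only on $\rho(kh)$ and $\rho((k+1)h)$, obey the rate bound, and meet $\cU$. All choices from $\cU$ are made in a fixed order.

If $s>1$, take $h=\sqrt\delta$ and $\epsilon=2\sqrt\delta/\nu_0\le1$. Choose $p_k\in\cU$ within $\delta$ of $(1-\epsilon)\rho(kh)$, and let arc $k$ run linearly from $p_k$ to $p_{k+1}$. Its velocity is within $2\delta/h=\epsilon\nu_0$ of a point of $(1-\epsilon)\cV$, so it lies in $\cV$.

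If $s=1$, take $h=4\delta/\nu_0$ and $p_k=\rho(kh)$. When the segment from $p_k$ to $p_{k+1}$ meets $\cU$, traverse it at constant speed. Otherwise its length is less than $2\delta$. In that case go from $p_k$ to a point of $\cU$ within $\delta$ of the midpoint, and then to $p_{k+1}$. This route is shorter than $4\delta$, so it can be run in time $h$ at speed at most $\nu_0$.

Let $\hat\rho$ follow arc $k+2$ on $[kh,(k+1)h]$ for $k\ge-1$, and complete it to a path $\hat\omega$ by the first-contact rule. The mode is forced at each point of $\cU$. So for $k\ge0$ and $t\in[kh,(k+1)h)$, the value $\hat\omega(t)$ is determined by arcs $k+1$ and $k+2$. With $\ell=3h=O(\kappa(\delta))$, we have for all $t\ge0$:
\begin{equation}
\label{eq:shadow}
\hat\omega(t)\mbox{ depends only on }\rho|_{(t,t+\ell]},\qquad |\hat\rho(t)-\rho(t)|=O(\ell).
\end{equation}

By Theorem~\ref{thm:exact}, there is a plain stabilizing controller for $\cH$ with gain at most $\gamma_{\cH}+\varepsilon$, where $0<\varepsilon\le1$ is arbitrary. Let $\Phi_K$ be its closed-loop map $(d,e)\mapsto(x,u)$ along $\hat\omega$. By regularity, $\|\Phi_K\|_\infty\le m:=\max\{1,(1+\gamma_{\cH})/\mu\}$. Let ${\sf D}$ be the delay by $\ell$, and define
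\[
\Phi(d,e)={\sf D}\,\Phi_K(d,e)+(J_\ell d,0).
\]
The kernel of the first term at $(t,\tau)$ depends only on $\hat\omega|_{[\tau,t-\ell)}$. By (\ref{eq:shadow}), $\Phi$ is local for the \emph{trivial} logic.

Use hats for plant matrices evaluated at $\hat\rho$. By (\ref{eq:shadow}) and the Lipschitz assumption, $\hat X-X$ and ${\sf D}\hat X-X{\sf D}$ are $O(\ell)$ for every plant matrix $X$. If $(\hat x,\hat u)=\Phi_K(d,e)$ and $(\xi,u)=\Phi(d,e)$, then
\[
\dot\xi={\sf D}(\hat A\hat x+\hat B_2\hat u+d)+d-{\sf D}d=A\xi+B_2u+d+O(m\ell\|(d,e)\|).
\]
Since $\Phi_K$ satisfies (R2) exactly for the hatted plant, we also have
\begin{align*}
\Phi(\dot x-Ax,-C_2x)&=({\sf D}x,0)+O(m\ell\|x\|)+(x-{\sf D}x-J_\ell Ax,0)\\
&=(x,0)+O(m\ell\|x\|).
\end{align*}
Thus $\Phi$ is an $O(m\ell)$-response of norm $O(m)$. Furthermore $Z\Phi W={\sf D}\hat Z\Phi_K\hat W+O(m\ell)$.

When $m^2\ell$ is small, Lemma~\ref{lem:real} with $\hat\Phi=\Phi$ gives a local controller for the trivial logic with gain at most $\gamma_{\cH}+\varepsilon+O(m^3\ell)$. By Theorem~\ref{thm:exact}, this gain is at least $\glpv$. Letting $\varepsilon\downarrow0$ proves the estimate. For the last assertion, apply the estimate to any subsequence on which $\gamma_{\cH}$ is bounded, and recall that $\gamma_{\cH}\le\glpv$.
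\end{proof}

Stability and gain bounds survive small uniform changes in the coefficients of a plain controller. The conventional controllers that approach $\glpv$ may therefore be taken polynomial in $\rho$. A fine partition with narrow overlaps can still improve an LMI bound, or shift performance from one region to another. Under the assumptions of Theorem~\ref{thm:narrow}, however, its overall gain is nearly matched by one smooth controller.

For stabilization, hysteresis of any width can be needed only when state estimation is difficult.

\begin{cor}
\label{cor:obs}
Let the plant be independent of the mode, and suppose that $\dot x=(A-LC_2)x$ is stable for some continuous $L(\rho)$, as is the case when $C_2=I$. If a controller (\ref{eq:ctrl}) stabilizes the plant under some logic, then a conventional LPV controller stabilizes it.
\end{cor}

\begin{proof}
Stabilizability does not involve $Z$ and $W$, so take both equal to the identity. By Theorem~\ref{thm:exact}, the given controller may be assumed plain. Start the free closed loop at time $\tau$ with $x_k(\tau)=0$, in the least mode whose region contains $\rho(\tau)$, and use the first-contact rule. Let $U(t,\tau)$ map $x(\tau)$ to $(x(t),u(t))$.

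This kernel is local for the trivial logic and decays exponentially, uniformly in $\rho$. Moreover, $(\xi,u)=Ud$ implies $\dot\xi=A\xi+B_2u+d$. Under the local controller $(\xi,u)=UL(y-C_2\xi)$, the error $\tilde x=x-\xi$ obeys
\[
\dot{\tilde x}=(A-LC_2)\tilde x+d-Le .
\]
Since $(\xi,u)=UL(C_2\tilde x+e)$, the gain is finite. Theorem~\ref{thm:exact} gives $\glpv<\infty$.
\end{proof}

\section{Case Study: Plants That Require Hysteresis}
\label{sec:case}

This section constructs plants whose measurement can be interpreted only if one remembers how far the parameter went on its last excursion.

\subsection{Plant Modeling}

Fix an integer $M\ge2$ and a number $\Lambda>1$. Let $\cP=[-2,2M]$, $\cV=[-1,1]$ and $\theta_j=j/M$. Choose a smooth function $\phi$ supported in $[0,1]$, with $0\le\phi\le2$ and $\int\phi=1$. Put
\[
\phi_l(\rho)=\phi(\rho-l),\qquad \Theta_l(\rho)=\int_{-\infty}^\rho\phi_l .
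\]
The state $x\in{\bf R}^6$ consists of two registers $x_0$ and $x_1$, where $x_j=(a_j,b_j,c_j)$. \emph{Subscripts of state variables are read modulo two.} The plant is
\begin{equation}
\label{eq:example}
\dot x=-6x+F(\rho)x+u+w_1,\qquad y=\phi_{-1}(\rho)\,b_1+w_2,\qquad z=(x,u),
\end{equation}
with $F$ given in Table~\ref{tab:zones}. It is smooth and regular. In each zone $F(\rho)$ is either nilpotent or diagonal and nonpositive, so all frozen poles are real and at most $-6$.

\begin{table}[htb]
\centering
\begin{tabular}{l|l|l}\hline
Zone & Interval & Nonzero terms of $\dot x=F(\rho)x$\\ \hline
Amplifier & $[-2,-1]$ & $\dot a_1=\Lambda\phi_{-2}\,c_1$\\
Sensor & $[-1,0]$ & none\\
Eraser $j$, $0\le j<M$ & $[2j,2j+1]$ & $\dot x_j=-(\log\Lambda)\,\phi_{2j}\,x_j$\\
Stage $j$, $1\le j\le M$ & $[2j-1,2j]$ & $\dot a_{j+1}=\phi_{2j-1}\,a_j$\\
 & & $\dot b_j=\phi_{2j-1}\,(a_j+b_{j+1})$\\
 & & $\dot c_j=\phi_{2j-1}\,(\theta_ja_j+c_{j+1})$\\ \hline
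\end{tabular}
\caption{The parameter-dependent part of the plant (\ref{eq:example}).}
\label{tab:zones}
\end{table}

For large $\Lambda$, the variables $a$ are carried from stage to stage only while $\rho$ increases, and the pairs $(b,c)$ only while it decreases. An excursion that turns after stage $j$ brings back a pair nearly proportional to $(1,\theta_j)$. The sensor reads its first entry, while the amplifier acts on its second. To infer one from the other, the controller must know $j$.

The logic $\cH_M$ records this index. Its regions and nonempty switching sets are
\begin{gather*}
\cP_1=[-2,3],\qquad \cP_i=[-1,2i+1]\cap\cP\quad(2\le i\le M),\\
\cS_{i,i+1}=\{2i+1\}\quad(i<M),\qquad \cS_{i1}=\{-1\}\quad(i\ge2).
\end{gather*}
It satisfies (H1) and (H2). For $M=2$ it is the ordinary relay between two overlapping intervals.

\subsection{Hybrid Controller Design and the Number of Regions}

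Apply the synthesis conditions of \cite[Theorem 1]{Wu26} to (\ref{eq:example}), with a common level $\gamma$ and a common constant $R_i=R$. After Schur complements, they require on each $\cP_i$ that
\begin{gather}
{\it He}\{AR\}+\gamma^{-1}(R^2+I)-\gamma I<0,\qquad
Y_i:=\begin{bmatrix}R&I\\ I&S_i\end{bmatrix}>0,\label{eq:lmi1}\\
{\it He}\{S_iA\}\pm\frac{dS_i}{d\rho}+\gamma^{-1}(S_i^2+I)-\gamma C_2^TC_2<0,\label{eq:lmi2}
\end{gather}
and on each $\cS_{ij}$ that
\begin{equation}
\label{eq:lmi3}
\begin{bmatrix}
R&I&R&\hat\Delta_{ij}^T\\ I&S_i&I&S_j\\ R&I&R&I\\ \hat\Delta_{ij}&S_j&I&S_j
\end{bmatrix}\ge0 .
\end{equation}

\begin{thm}
\label{thm:hier}
For every $M\ge2$ and all sufficiently large $\Lambda$, the plant (\ref{eq:example}) has the following properties.
\begin{enumerate}
\item[(a)] Conditions (\ref{eq:lmi1})--(\ref{eq:lmi3}) are feasible for $\cH_M$ at some level $\gamma_0$, and a plain sixth-order controller stabilizes the plant under $\cH_M$.
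\item[(b)] If $\cH$ is any logic in which fewer than $M$ regions contain $\rho=0$, then no controller (\ref{eq:ctrl}), of any order, is stabilizing. In particular, $\glpv=\infty$.
\item[(c)] For every $\bar\gamma$, the matrices $A$ and $C_2$ can be replaced by polynomials in $\rho$ so that (\ref{eq:lmi1})--(\ref{eq:lmi3}) remain feasible for $\cH_M$ at the same level $\gamma_0$, while $\gamma_{\cH}\ge\bar\gamma$ for every logic in (b).
\end{enumerate}
\end{thm}

\begin{proof}
(a) Fix a mode $i$. For all integers $j\ge0$, not reduced modulo two, set
\[
\alpha_j=\begin{cases}1,&j<i,\\ 0,&j\ge i,\end{cases}
\qquad
\beta_j=\begin{cases}0,&1\le j\le i,\\ 1,&\mbox{otherwise}.\end{cases}
\]
Define scaled coordinates $\zeta\in{\bf R}^6$ on $\cP_i$ by replacing each register $(a,b,c)$ with
\[
\big(\Lambda^{\alpha}a,\ \Lambda^{\beta}b,\ \Lambda\tilde c\big),\qquad \tilde c=c-\theta_ib .
\]
The exponents $(\alpha,\beta)$ of each register are the following smooth functions of $\rho$.
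\begin{itemize}
\item On stage $j$, register $x_j$ has exponents $(\alpha_j,\beta_j)$ and register $x_{j+1}$ has $(\alpha_{j+1},\beta_{j+1})$.
\item On eraser $j$, register $x_{j+1}$ has $(\alpha_{j+1},\beta_{j+1})$ and register $x_j$ has
\[
(1-\Theta_{2j})(\alpha_j,\beta_j)+\Theta_{2j}(\alpha_{j+2},\beta_{j+2}).
\]
\item For $\rho\le0$, all exponents keep their values at $\rho=0$, except that the exponent of $b_1$ is $1-\Theta_{-1}$.
\end{itemize}
Let $\rho_i$ be the point at which mode $i$ is entered, so that $\rho_1=-1$ and $\rho_i=2i-1$ for $i\ge2$. Define $S_i(\rho)>0$ by
\[
V_i=x^TS_i(\rho)x=g_i(\rho)\,|\zeta|^2,\qquad g_i(\rho)=1+(\rho-\rho_i)^2 .
\]

Along the unforced plant, $\dot\zeta=-6\zeta+\tilde F\zeta$ for a matrix $\tilde F(\rho,\dot\rho)$. We examine it in each zone.

The region $\cP_i$ contains the stages $j\le i$. On such a stage $\beta_j=0$, and $\tilde F$ has at most five nonzero entries. They describe the couplings $a_j\to a_{j+1}$, $a_j\to b_j$, $b_{j+1}\to b_j$, $a_j\to\tilde c_j$ and $\tilde c_{j+1}\to\tilde c_j$. In this order, they equal $\phi_{2j-1}$ times
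\[
\Lambda^{\alpha_{j+1}-\alpha_j},\qquad \Lambda^{-\alpha_j},\qquad \Lambda^{-\beta_{j+1}},\qquad (\theta_j-\theta_i)\Lambda^{1-\alpha_j},\qquad 1 .
\]
Each of these numbers has modulus at most one. For the fourth, note that $\alpha_j=1$ unless $j=i$. Hence $|\tilde F|\le\sqrt{20}<5$.

On eraser $j$, the matrix $\tilde F$ is diagonal. Its nonzero entries have the form $(\log\Lambda)\phi_{2j}(-1+\varsigma\dot\rho)$ with $\varsigma\in\{-1,0,1\}$, so they are nonpositive.

The amplifier acts only in mode $1$, where $a_1$ has exponent $0$ and $b_1$ has exponent $1$. There $\tilde F$ has the two entries $\phi_{-2}$ and $\theta_1\phi_{-2}$, so again $|\tilde F|<5$.

In the sensor zone, $\tilde F\zeta$ is a multiple of $\phi_{-1}b_1=C_2x$.

Since $|dg_i/d\rho|\le g_i$, we conclude that on all of $\cP_i$, for $|\dot\rho|\le1$,
\begin{equation}
\label{eq:decay}
\dot V_i\le(-12+10+1)V_i=-V_i\qquad\mbox{whenever }C_2x=0 .
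\end{equation}

Next consider the switches. At the switch from $i$ to $i+1$, both registers have old exponents $(0,1)$, and the new exponents are $(0,0)$ and $(0,1)$. At the switch from $i\ge2$ to $1$, all old exponents equal one. In both cases no exponent increases, and both old exponents of $b$ equal one. The coordinate $\tilde c$ changes by $\vartheta b$ with $|\vartheta|\le1$, and
\[
b^2+(\tilde c+\vartheta b)^2\le3(b^2+\tilde c^2).
\]
So $|\zeta|^2$ grows by a factor of at most three, while $g$ falls from at least five to one. Therefore $S_j\le S_i$ on $\cS_{ij}$.

Take $R$ to be a multiple of the identity so large that every $Y_i>0$, and take $\hat\Delta_{ij}=I$. The matrix in (\ref{eq:lmi3}) is then
\[
\begin{bmatrix}Y_j&Y_j\\ Y_j&Y_j\end{bmatrix}+{\rm diag}(0,\,S_i-S_j,\,0,\,0)\ \ge\ 0 .
\]
By (\ref{eq:decay}) and Finsler's lemma, ${\it He}\{S_iA\}\pm dS_i/d\rho-\gamma C_2^TC_2<0$ at each $\rho\in\cP_i$ for some $\gamma$. This persists at nearby $\rho$ and for all larger $\gamma$. By compactness it holds on $\cP_i$ with a fixed margin for all large $\gamma$. Hence (\ref{eq:lmi1}) and (\ref{eq:lmi2}) hold at some level $\gamma_0$.

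An explicit controller is
\[
\dot x_k=Ax_k+u+\tfrac12\gamma_0S_\sigma^{-1}C_2^T(y-C_2x_k),\qquad u=-(A+I)x_k .
\]
Let $w=0$ and $\tilde x=x-x_k$. By (\ref{eq:lmi2}), the function $\tilde x^TS_\sigma\tilde x$ decays at a uniform exponential rate between switches, and it does not increase at switches. Since $\dot x=-x+(A+I)\tilde x$, the loop is stable.

\medskip
(b) Put $L=4M+1$. For $1\le j\le M$, let \emph{excursion $j$} move $\rho$ at unit speed from $0$ to $2j$ and back, and then rest at $0$ until time $L$. Let the \emph{return trip} move $\rho$ at unit speed from $0$ to $-2$ and back. Write the corresponding transition matrices of the unforced plant as $\exp(-6L)\Psi_j$ and $\exp(-24)\Gamma$. If ${\bf e}$ is the unit vector of the coordinate $a_1$, then
\[
\Gamma x=x+2\Lambda\,c_1(x)\,{\bf e}.
\]

Apart from the uniform decay, crossing eraser $l$ multiplies $x_l$ by $1/\Lambda$. On stage $l$ we have $F=\phi_{2l-1}N_l$ with $N_l$ constant and $N_l^2=0$, so a crossing in either direction applies $I+N_l$. Thus $\Psi_j$ is a polynomial in $1/\Lambda$.

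We compute $\Psi_j{\bf e}$ at $1/\Lambda=0$. On the way out, the state arrives at stage $l$ with $x_l=(1,0,0)$ and $x_{l+1}=0$. It leaves with $x_l=(1,1,\theta_l)$ and $x_{l+1}=(1,0,0)$, and for $l<j$ eraser $l$ then clears $x_l$. Stage $j$ is crossed twice, which gives $x_j=(1,2,2\theta_j)$. On the way back, for $l=j-1,\ldots,1$, eraser $l$ clears $x_l$ and stage $l$ copies $(b_{l+1},c_{l+1})$ into it. Eraser $0$ does not affect $x_1$. Hence
\[
(b_1,c_1)(\Psi_j{\bf e})\longrightarrow(2,2\theta_j)\qquad\mbox{as }\Lambda\to\infty .
\]

For $j\ne l$ and $x$ near ${\bf e}$, define
\[
p=\frac{b_1(\Psi_lx)}{b_1(\Psi_jx)+b_1(\Psi_lx)},\qquad
\bar x=p\,\Psi_jx-(1-p)\,\Psi_lx ,
\]
so that $b_1(\bar x)=0$. As $x\to{\bf e}$ and $\Lambda\to\infty$, we have $p\to1/2$ and $c_1(\bar x)\to\theta_j-\theta_l$. So there is $\epsilon\in(0,1/2)$ such that, for all large $\Lambda$, all $j\ne l$ and all $|x-{\bf e}|\le\epsilon$,
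\[
0\le p\le1,\qquad |c_1(\bar x)|\ge\frac1{2M},
\]
and $|\bar x|$ is bounded by a constant depending only on $M$. Since
\[
\Gamma\bar x=2\Lambda c_1(\bar x)\Big({\bf e}+\frac{\bar x}{2\Lambda c_1(\bar x)}\Big),
\]
a further increase of $\Lambda$ ensures that
\begin{equation}
\label{eq:growth}
\exp(-6L-24)\,\Gamma\bar x=\lambda x'\qquad\mbox{with }|\lambda|\ge2,\quad |x'-{\bf e}|\le\epsilon .
\end{equation}
These choices involve neither a logic nor a controller.

Now take a logic as in (b) and any controller (\ref{eq:ctrl}). Let $w=0$ and use the first-contact rule. Start at $\rho=0$ in any possible mode. The $M$ excursions end in fewer than $M$ different modes, so two of them, $j\ne l$, end in the same mode. Follow each by the return trip, on which the two paths then coincide. Let $T_j$ and $T_l$ be the closed-loop transition matrices of these two cycles, resets included.

Start from the closed-loop state $(x,0)$ with $|x-{\bf e}|\le\epsilon$. During either excursion $C_2=0$, so $y$, $x_k$ and $u$ stay zero. On the return trip both motions obey the same linear equations. Their combination with weights $p$ and $-(1-p)$ is therefore the motion that starts at $(\exp(-6L)\bar x,0)$. The unforced plant keeps $b_1=0$ on the return trip, so by uniqueness this motion also has $y=0$, $x_k=0$ and $u=0$. By (\ref{eq:growth}),
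\[
\big(pT_j-(1-p)T_l\big)(x,0)=\lambda\,(x',0).
\]

Both cycles end in the same mode, so the argument can be repeated from that mode and from $x'$. Start with $x={\bf e}$, repeat $k$ times and expand the product. We obtain a linear combination of the transition matrices of $2^k$ paths, with coefficients whose absolute values sum to one, that maps $({\bf e},0)$ to a vector of length at least $2^{k-1}$. One of these transition matrices has norm at least $2^{k-1}$. Since $k$ is arbitrary, the loop is not stable.

\medskip
(c) Choose polynomials $A'$ and $C_2'$ within $\varepsilon$ of $A$ and $C_2$, uniformly on $\cP$. Conditions (\ref{eq:lmi1}) and (\ref{eq:lmi2}) are strict, and (\ref{eq:lmi3}) does not involve the plant. All three therefore persist for small $\varepsilon$.

Suppose that a controller, under a logic as in (b), stabilizes the new plant with gain less than $1/(2\varepsilon)$. A free motion of its loop with the original plant is a motion of its loop with the new plant under the input
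\[
w=\big((A-A')x,\ (C_2-C_2')x\big),\qquad |w|\le\sqrt2\,\varepsilon\,|z| .
\]
On every finite horizon, this gives $\|z\|\le{\rm const}\,|x_{cl}(0)|+\|z\|/\sqrt2$. So $w$, and hence $x_{cl}$, has $\Ltwo$ norm at most a constant times $|x_{cl}(0)|$, uniformly over paths. By Datko's criterion the controller stabilizes the original plant, contradicting (b). Thus $\gamma_{\cH}\ge1/(2\varepsilon)$ for the new plant, which proves (c).
\end{proof}

Already for $M=2$, the theorem rules out a general method for smoothing hysteresis designs. Any interpolation or Youla blending that results in a linear controller scheduled on $(\rho,\dot\rho)$ as in (\ref{eq:ctrl}) fails on (\ref{eq:example}). Nor can a continuously differentiable nonlinear controller
\[
\dot x_k=f(x_k,y,\rho),\qquad u=g(x_k,y,\rho),\qquad f(0,0,\rho)=0,\quad g(0,0,\rho)=0,
\]
make the origin locally exponentially stable uniformly over trajectories. Its linearization would be a stabilizing conventional LPV controller.

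\section{Concluding Remarks}
\label{sec:concl}

When the controller order is free, the value of hybrid LPV control lies in what the mode remembers about past parameter values. For regular plants, formula (\ref{eq:formula}) measures that value exactly. Resets make the synthesis of \cite{Wu26} convex but do not change the optimum. Under the assumptions of Theorem~\ref{thm:narrow}, narrow overlaps change it little, regardless of the number of regions. Wide overlaps can decide whether a plant is stabilizable at all.

These results have limits. Problem (\ref{eq:primal}) is convex but infinite-dimensional, and we give no bound on the order of a nearly optimal controller. The exponents in Theorem~\ref{thm:narrow} are not claimed to be sharp. The plants of Section~\ref{sec:case} were constructed for the purpose, and we make no claim that magnetic bearings behave in the same way. Finally, filtered scheduling parameters \cite{MasK11} provide another kind of parameter memory, which Theorem~\ref{thm:hier}(b) does not exclude. A natural next problem is to use optimal witnesses to decide where the overlaps should be placed.

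\end{document}
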